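# Confidence Bounds of Risk Measures for Many Independent Inputs without a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The distribution optimization framework of Liang and Luo bounds a risk measure by evaluating it at a shifted empirical distribution. We ask what happens to the confidence level when $k$ such distributions, one for each independent input of a system, are passed through a monotone loss function. The usual analysis multiplies the failure probability by $k$. We show that an absolute constant suffices for the mean, quantiles, certainty equivalents and CVaR, and for lower bounds of spectral and distortion risk measures. This holds for every monotone loss function and arbitrary sample sizes. For upper bounds of spectral risk measures, and for bounds covering all risk measures at once, the worst-case factor is instead $\min\{k,\sqrt{n_{\max}/n_{\min}}\}$ up to logarithmic terms, where $n_{\max}$ and $n_{\min}$ are the extreme sample sizes. We also obtain a substitution rule for the reliability of any monotone system.

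## 1. Introduction

The loss of a portfolio, a project or a network is typically a monotone function of many inputs. Data are often collected for each input separately, and in very different amounts.

For a single input, Liang and Luo (2023) move a mass $c=\sqrt{L/(2n)}$ of the empirical distribution to an endpoint of the support. The result bounds every risk measure, except with probability $e^{-L}$. Since their bound is itself a distribution, it can be fed into a model. *Does the confidence level survive when this is done for $k$ inputs at once?*

There is reason to doubt it. When $k$ is large, many of the shifted distributions will typically fail to dominate their inputs, and a nonlinear loss can amplify those failures. Our contributions are as follows.

**(1)** For any monotone function of independent inputs, the plug-in bound on its expectation fails with probability at most $7e^{-L}$, whatever $k$ and the sample sizes. For large $L$, the constant can be replaced by one. We deduce dimension-free bounds for the risk measures in Table 1.

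**(2)** We determine, up to logarithmic factors, the cost of covering all risk measures at once. It is governed by the imbalance of the sample sizes. The upper bound of a single spectral risk measure can incur this full cost, while its lower bound never does.

**(3)** We give a variance-adaptive version, which turns component test results into a finite-sample bound for any monotone system.

### 1.1 Related Work

**Confidence bounds of risk measures.** Shifting the empirical distribution goes back to Anderson (1969) for the mean. Thomas and Learned-Miller (2019) and Tamkin et al. (2019) use it for CVaR, and Liang and Luo (2023) for general risk measures. Each of these bounds concerns one sampled distribution.

**Products of shifted distributions.** Such products appear in combinatorial bandits (Chen et al., 2016), auction design (Guo et al., 2019) and monotone stochastic optimization (Agarwal et al., 2024; Hu and Ghuge, 2026; Zhuo and Nagarajan, 2026). These analyses require domination in every coordinate and pay for a union bound. Hoeffding's (1963) argument for multi-sample U-statistics is dimension-free, but its radius depends only on the smallest sample, however unimportant that input is.

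**System reliability.** Substituting component confidence limits into a reliability function is a classical idea, justified for particular structures and lifetime models (see Gnedenko et al., 1999). For general monotone systems, Myhre and Saunders (1968) give asymptotic intervals, and Li (2026) computes exact Buehler limits by certified optimization. We know of no earlier finite-sample substitution theorem for all monotone functions and all sample sizes with a constant independent of $k$.

Section 2 fixes notation. Section 3 treats one risk measure, and Section 4 treats all of them together. Section 5 applies the method to reliability, and Section 6 concludes. Proofs are in the appendices.

## 2. Preliminaries

Let $F_1,\dots,F_k$ be distributions on $[a,b]$ and let $F=\bigotimes_jF_j$. We observe $n_j$ samples from $F_j$, all independent, with empirical distribution $\hat F_j$. The sample sizes are deterministic.

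We identify distributions with measures and write $\mu f=\int f\,d\mu$. A function on $[a,b]^k$ is *increasing* if it is real-valued, Borel and nondecreasing in each coordinate. A set is increasing if its indicator is. The letter $C$ denotes absolute constants.

**Operators.** A *ray* is a nonempty set $(x,b]$ or $[x,b]$ in $[a,b]$. We write $\mu\succeq\mu'$ for stochastic dominance. The positive operator of Liang and Luo is defined on rays by
$$(\mathrm P_c\mu)(I)=\min\{\mu(I)+c,\,1\}.$$
The negative operator $\mathrm N_c$ is its mirror image under $x\mapsto a+b-x$. For $L>0$, set
$$c_j=\sqrt{\frac{L}{2n_j}},\qquad \overline F=\bigotimes_j\mathrm P_{c_j}\hat F_j,\qquad \underline F=\bigotimes_j\mathrm N_{c_j}\hat F_j .$$
Fix an increasing loss $\Phi$. Its laws under $F,\overline F,\underline F$ are denoted by $H,\overline H,\underline H$.

**Risk measures.** A risk measure $\mathrm T$ is a functional that respects $\succeq$. We use the following classes.

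- The certainty equivalent (CE) is $u^{-1}(Hu)$, for continuous, strictly increasing $u$. It includes the mean and the entropic risk measure (ERM).
- The distortion risk measure (DRM) of a nonnegative loss is $\int_0^\infty g(H(x,\infty))\,dx$. Here $g$ is continuous, concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. It extends to bounded losses by translation.
- Every spectral risk measure (SRM) is a DRM, and every DRM with Lipschitz $g$ is an SRM. CVaR corresponds to $g(y)=\min\{y/\alpha,1\}$.
- Rank-dependent expected utility (RDEU) with a continuous convex weight function is a DRM of an increasing transform of the loss.

**Fact 1** (DKW inequality; Massart, 1990). For $n$ samples, each one-sided supremum deviation of the empirical CDF exceeds $t>0$ with probability at most $e^{-2nt^2}$, provided this is at most $1/2$.

**Fact 2.** Let $n\hat p\sim\mathrm{Bin}(n,p)$, let $t\ge0$, and let $\mathcal N$ be standard normal. Then:

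1. $\mathbb Ee^{t(\hat p-p)}\le e^{t^2/(8n)}$ (Hoeffding, 1963).
2. $\mathbb P(\hat p-p\ge t)\le5.7\,\mathbb P(\mathcal N\ge2\sqrt n\,t)$ (Pinelis, 2006).
3. $\mathbb P(\sqrt p-\sqrt{\hat p}\ge t)\le e^{-nt^2}$ (Okamoto, 1958).

## 3. Aggregation Framework

### 3.1 Union Bound-based Approach

By monotonicity, $\mathrm T(\overline H)$ and $\mathrm T(\underline H)$ are the largest and smallest risks over the product of the $k$ supremum balls. For $L\ge1$, Fact 1 bounds the failure probability of each by $ke^{-L}$.

A correction for $k$ is unavoidable if $\Phi$ may depend on the data, since $\Phi$ could select a failing coordinate. Here $\Phi$ is arbitrary but fixed.

### 3.2 Dimension-free Bounds

**Theorem 3.1.** For every increasing $f$ and every $L>0$,
$$\mathbb P(\overline Ff<Ff)\le7e^{-L},\qquad \mathbb P(\underline Ff>Ff)\le7e^{-L}.$$
Both probabilities are also at most $Ce^{-L}/\sqrt L$.

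Thus $L=\log(7/\delta)$ always gives level $1-\delta$. The uncorrected choice $L=\log(1/\delta)$ does so for all $\delta$ below an absolute constant. The order $e^{-L}/\sqrt L$ is optimal for large $L$ even when $k=1$, by the central limit theorem for a fair coin.

**Corollary 3.2.** Consider the bounds $\mathrm T(\underline H)\le\mathrm T(H)\le\mathrm T(\overline H)$.

1. For a CE or a quantile, each fails with probability at most $7e^{-L}$.
2. For an SRM, a DRM, or an RDEU with continuous convex weight, the lower bound fails with probability at most $7e^{-L}$.
3. For CVaR, the upper bound fails with probability at most $25e^{-L}$.

*Table 1. The factor replacing $k$ in the union bound, with $\rho=\sqrt{n_{\max}/n_{\min}}$. Starred entries are worst-case orders, up to powers of $L+\log n_{\max}$ (Section 4).*

| Risk measure | Lower bound | Upper bound |
|---|---|---|
| Mean, quantile, ERM, CE | $7$ | $7$ |
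| CVaR | $7$ | $25$ |
| SRM, DRM, convex-weight RDEU | $7$ | $\min\{k,\rho\}^*$ |
| All at once | $\min\{k,\rho\}^*$ | $\min\{k,\rho\}^*$ |

**Remark.** A Wasserstein ball of radius $(b-a)c_j$ contains the supremum ball of radius $c_j$. Optimizing over a product of such Wasserstein balls therefore inherits these guarantees.

### 3.3 A Tensorization Lemma

Theorem 3.1 follows from a general statement whose hypotheses involve one input and one ray at a time.

Let $\nu_1,\dots,\nu_k$ be independent random distributions on $[a,b]$, and let $G_j\succeq F_j$ be deterministic. Assume that $\nu_j$ and $G_j$ give positive mass to $b$, and that $F_j(I)/G_j(I)$ is nondecreasing as the ray $I$ grows. Write
$$\nu=\bigotimes_j\nu_j,\qquad w_j=G_j-F_j,\qquad Z_j(I)=(G_j(I)-\nu_j(I))_+ .$$
Suppose that for some $\gamma,\sigma\in(0,1)$ and $\lambda\ge1$, all $j$ and all rays $I$ satisfy
$$\mathbb EZ_j(I)\le\gamma\,w_j(I),\tag{A}$$
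$$\mathbb E\big[Z_j(I)\,(G_j(I)/\nu_j(I))^\lambda\big]\le\sigma\,w_j(I).\tag{B}$$
Put $M=\lfloor(1-\sigma)/\gamma\rfloor$, assumed positive. For $0\le i\le M$, put $G_j^i=F_j+i\gamma w_j$ and $G^i=\bigotimes_jG^i_j$.

**Lemma 3.3.** Let $f_0\le f$ be increasing and let $\eta\in(0,1)$.

(i) For $1\le i\le M$, there are random variables $W,D\ge0$ with $\nu f=G^if_0+W-D$ and
$$\mathbb ED\le2(G^if_0-G^{i-1}f_0),\qquad \mathbb P\big(W<\eta\,(G^Mf-G^if_0)\big)\le\eta^\lambda .$$

(ii) For $0\le m<M$,
$$\mathbb P(\nu f<G^mf)\le\eta^\lambda+\frac{2\log(1/\eta)}{(1-\eta)(M-m)} .$$

(iii) Suppose that functions $\Delta_j$ of $\nu_j$ satisfy
$$Z_j(I)\le\Delta_jw_j(I)\ \text{ for all rays }I,\qquad\mathbb E\Delta_j\le\gamma.\tag{A$'$}$$
Then the same $D$ can be used in (i) for all $f\ge f_0$.

The idea is to split the effect of each input in two. One part is additive, and its expected total is one increment of the sequence $G^if_0$. The other part is multiplicative and is controlled by a supermartingale. Neither estimate counts the inputs.

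## 4. Simultaneous Confidence Bounds

All risk measures are bounded above at once exactly when $\overline H\succeq H$. Recall that $\rho=\sqrt{n_{\max}/n_{\min}}$.

**Theorem 4.1.** For $L\ge1$,
$$\mathbb P(\overline H\not\succeq H)\le\min\big\{k,\ C\rho\,(L+\log n_{\max})^3\big\}\,e^{-L}.$$
The same bound holds for $\mathbb P(H\not\succeq\underline H)$.

With $n$ samples per input, it therefore suffices to take $L=\log(1/\delta)+O(\log\log(16n/\delta))$, for every $k$. With unequal samples the factor $\rho$ is necessary, even for one risk measure.

**Theorem 4.2.** Let $L\ge8$, $n_{\min}\ge L^2$ and $m=\min\{k-1,\lfloor\rho/(2L)\rfloor\}\ge1$. There are $k$ inputs with these extreme sample sizes, an increasing $\Phi$, and an SRM $\mathrm T$ such that
$$\mathbb P\big(\mathrm T(\overline H)<\mathrm T(H)\big)\ge(1-e^{-L})\Big(1-\exp\Big(-\frac{me^{-L}}{C\sqrt L}\Big)\Big).$$

**Remark.** Let $\Lambda=\min\{k,\rho\}\to\infty$, with $n_{\min}\ge\log^2\Lambda$ and $\log n_{\max}=\Lambda^{o(1)}$. The two theorems show that the smallest $L$ guaranteeing a fixed confidence level is $(1+o(1))\log\Lambda$.

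## 5. Application to System Reliability

An additive radius is wasteful when failures are rare. Define a second operator on rays by
$$(\mathrm Q_c\mu)(I)=\min\big\{(\sqrt{\mu(I)}+c)^2,\,1\big\}.$$

**Proposition 5.1.** Let $\nu=\bigotimes_j\mathrm Q_{\sqrt{L/n_j}}\hat F_j$. For every increasing $f$, we have $\mathbb P(\nu f<Ff)\le30e^{-L}$.

Consider any monotone system of independent components, where component $j$ failed in $K_j$ of $n_j$ tests. Substitute
$$\min\Big\{\frac{\big(\sqrt{K_j}+\sqrt{\log(30/\delta)}\big)^2}{n_j},\,1\Big\}$$
for each component's failure probability. The resulting system failure probability is an upper confidence bound of level $1-\delta$. It takes one evaluation of the reliability function, and the substituted values depend on neither the size nor the structure of the system.

## 6. Conclusion

Shifted empirical distributions can be propagated through any monotone function of independent inputs. For many risk measures this costs a constant factor in the failure probability. In general the cost is at most the square root of the sample imbalance, up to logarithms.

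The results require deterministic sample sizes and one draw of each input per loss. They do not directly cover adaptive sampling. We have not optimized the constants, and we do not know whether the $\log n_{\max}$ in Theorem 4.1 can be removed.

## A. Proof of Lemma 3.3

We repeatedly write an increasing function of one variable as an integral over its level sets, which are rays or empty.

**Step 1: a negative moment.** Fix $j$ and $I$. Write $v=G_j(I)$, $\xi=\nu_j(I)$, $Z=Z_j(I)$ and $w=w_j(I)$. Bernoulli's inequality gives $(v/\xi)^\lambda\le1+\lambda(Z/v)(v/\xi)^\lambda$. By (B),
$$\mathbb E(v/\xi)^\lambda\le1+\lambda\sigma w/v\le(1-\sigma w/v)^{-\lambda}.$$
Since $G^M_j(I)\le v-\sigma w$, we get $\mathbb E(G_j^M(I)/\nu_j(I))^\lambda\le1$.

For a nonzero increasing $h\ge0$, the ratio $\nu_jh/G_j^Mh$ is a weighted average of the ratios $\nu_j(I)/G_j^M(I)$. Jensen's inequality yields
$$\mathbb E\,(G_j^Mh/\nu_jh)^\lambda\le1.\tag{1}$$

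**Step 2: a lower distribution.** Define $\tilde\mu_j$ on rays by $\tilde\mu_j(I)=\min\{\nu_j(I),G_j^i(I)\}$. By (A), $\mathbb E\tilde\mu_j\succeq G_j^{i-1}$. The quantile coupling gives a deterministic Markov kernel that moves points only downward and maps $\mathbb E\tilde\mu_j$ to $G_j^{i-1}$. Applying it to $\tilde\mu_j$ produces a random distribution $\mu_j$ with
$$\mu_j\preceq\nu_j,\qquad\mu_j\preceq G_j^i,\qquad\mathbb E\mu_j=G_j^{i-1}.$$

For $0\le t\le k$, define
$$x_t=\Big(\bigotimes_{j\le t}\mu_j\otimes\bigotimes_{j>t}G_j^i\Big)f_0,\qquad y_t=\Big(\bigotimes_{j\le t}\nu_j\otimes\bigotimes_{j>t}G_j^M\Big)f .$$
Then $x_t\le y_t$.

Fix $t\ge1$, and let $\mathbb E_t$ denote expectation given $\nu_1,\dots,\nu_{t-1}$. Integrate out all coordinates except the $t$-th in these two expressions. This gives increasing functions $\psi\le\varphi$, determined by $\nu_1,\dots,\nu_{t-1}$, such that
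$$x_{t-1}=G^i_t\psi,\quad x_t=\mu_t\psi,\quad y_{t-1}=G_t^M\varphi,\quad y_t=\nu_t\varphi .$$
In particular,
$$x_t\le x_{t-1},\qquad \mathbb E_t(x_{t-1}-x_t)=\gamma\,w_t\psi.\tag{2}$$

**Step 3: splitting $\varphi$.** Since $\varphi\wedge\psi(b)\ge\psi$, continuity gives $\tau\le\psi(b)$ with $G_t^i(\varphi\wedge\tau)=G_t^i\psi$. We take the smallest such $\tau$ and claim that
$$w_t(\varphi\wedge\tau)\le w_t\psi.\tag{3}$$

By the assumption on $F_t/G_t$, the ratio $R(I)=w_t(I)/G_t^i(I)$ is bounded and nonincreasing as $I$ grows. Let $I_u=\{\psi>u\}$ and $J_u=\{\varphi\wedge\tau>u\}$. For $u<\tau$, the set $I_u$ is a ray contained in $J_u$. Put $R^*=\sup_{u<\tau}R(I_u)$. Then, for every $u$,
$$w_t(J_u)-w_t(I_u)\le R^*\big(G_t^i(J_u)-G_t^i(I_u)\big).$$
For $u<\tau$, this follows from $R(J_u)\le R(I_u)\le R^*$. For $u\ge\tau$, the set $J_u$ is empty, and either $I_u$ is empty or $R(I_u)\ge R^*$. The right side integrates to zero, which proves (3).

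Let $B_t=\int Z_t(J_u)\,du$, with $Z_t(\emptyset)=0$. By (A) and (3),
$$B_t\ge(G_t^M-\nu_t)(\varphi\wedge\tau),\qquad\mathbb E_tB_t\le\gamma\,w_t\psi.\tag{4}$$
Under (A′), take $B_t=\Delta_t\,w_t\psi$ instead. This also satisfies (4), and it does not involve $f$.

**Step 4: the supermartingale.** Set
$$W_t=y_t-x_t+\sum_{l\le t}B_l,\qquad W=W_k,\qquad D=x_0-x_k+\sum_{l\le k}B_l .$$
These are nonnegative, and $\nu f=y_k=x_0+W-D$. By (2) and (4),
$$\mathbb ED\le2\,\mathbb E(x_0-x_k)=2(G^if_0-G^{i-1}f_0).$$

Let $h=(\varphi-\tau)_+$. Since $G_t^M(\varphi\wedge\tau)\ge x_{t-1}$, we have $G_t^Mh\le y_{t-1}-x_{t-1}\le W_{t-1}$. Also, (2) and (4) give
$$W_t\ge W_{t-1}+(\nu_t-G_t^M)h.$$
Hence $\tilde h=h+W_{t-1}-G_t^Mh$ is nonnegative and increasing, with $G_t^M\tilde h=W_{t-1}$ and $\nu_t\tilde h\le W_t$.

If $W_0=G^Mf-G^if_0$ is positive, then so is every $W_t$, and (1) gives $\mathbb E_tW_t^{-\lambda}\le W_{t-1}^{-\lambda}$. Markov's inequality yields $\mathbb P(W<\eta W_0)\le\eta^\lambda$. If $W_0=0$, this bound is trivial. This proves (i) and (iii).

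**Step 5: choosing $i$.** Take $f_0=f$ and let $a_i=G^if$, a nondecreasing sequence. If $a_M=a_m$, then (i) with $i=M$ gives $\nu f\ge a_m$ almost surely.

Otherwise, for $m\le i\le M$, put
$$s_i=\eta(a_M-a_m)+(1-\eta)(a_i-a_m).$$
Then
$$\sum_{i=m+1}^M\frac{s_i-s_{i-1}}{s_i}\le\log\frac{s_M}{s_m}=\log\frac1\eta .$$
So some $i>m$ satisfies
$$\frac{a_i-a_{i-1}}{s_i}\le\frac{\log(1/\eta)}{(1-\eta)(M-m)}.$$
Apply (i) with this $i$. On the event $W\ge\eta(a_M-a_i)$, we have $\nu f\ge a_m+s_i-D$. Markov's inequality for $D$ proves (ii). ∎

## B. Estimates for One Input

We drop the index $j$ and set
$$c=\sqrt{L/(2n)},\qquad\varepsilon=\frac1{4nc}=\frac c{2L},\qquad\nu=\mathrm P_c\hat F,\qquad G=\mathrm P_\varepsilon F .$$
For a ray $I$, write $p=F(I)$ and $q=1-p$, with empirical versions $\hat p,\hat q$. Write also $v=G(I)$ and $\xi=\nu(I)$. The ratio $p/v$ is nondecreasing in $p$, and
$$w=\min\{\varepsilon,q\},\qquad Z=\big(\hat q-c-(q-\varepsilon)_+\big)_+ .$$
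If $c\ge1$, then $\nu=\delta_b$ and all the estimates below hold for every exponent. We assume $c<1$, so that $\xi\ge c$.

**Lemma B.1.** For $L\ge1$, conditions (A) and (B) hold with $\gamma=e^{-L}$, $\sigma=2e^{-L}$ and $\lambda=L$.

*Proof.* Let $q\ge\varepsilon$ and $Y=(\hat q-q-c+\varepsilon)/\varepsilon$. Then $Z=\varepsilon Y_+$, and Fact 2(1) gives $\mathbb Ee^Y\le e^{1-L}$. On the event $Z>0$,
$$(v/\xi)^L\le e^{LZ/c}=e^{Y/2}.$$
The inequalities $y_+\le e^{y-1}$ and $y_+e^{y/2}\le2e^{y-1}$ give (A) and (B).

For $q\le\varepsilon$, we have $v=1$ and $Z=(\hat q-c)_+$. Both $Z$ and $Z(v/\xi)^\lambda=Z(1-Z)^{-\lambda}$ are convex functions of $\hat q$ that vanish at zero. Their expectations are Bernstein polynomials of convex functions, so they are convex in $q$ and vanish at zero. Each is therefore at most $q/\varepsilon$ times its value at $q=\varepsilon$. ∎

We call the last step the *convexity argument*. It applies to any $\lambda\ge1$.

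**Lemma B.2.** Let $L\ge8$ and $d=\lfloor nc/2\rfloor$. Then $d\ge\max\{2,nc/3\}$, and:

1. $\mathbb E(p/\xi)^d\le1$ and $\mathbb E(1-\xi)^d\le q^d$.
2. (B) holds with $\sigma=1/2$, for all $1\le\lambda\le d/2$.
3. (A′) holds with $\gamma=7e^{-L}$.

*Proof.* The bound on $d$ follows from $nc=L/(2c)>4$.

(1) Let $K=n\hat p$ and $\xi_0=(K+d)/(n+d)$, so that $\xi_0\le\xi$. For $p>0$,
$$\mathbb E\xi_0^{-d}\le\mathbb E\prod_{l=1}^d\frac{n+l}{K+l}=\sum_{l=0}^n\binom{n+d}{l+d}p^lq^{n-l}\le p^{-d}.$$
For the second inequality, $(n\hat q-nc)_+^d$ is at most the $d$-th falling factorial of $n\hat q$, whose mean is at most $(nq)^d$.

(2) Put $\xi_1=(1-\varepsilon)\xi_0+\varepsilon$ and $p_1=(1-\varepsilon)p+\varepsilon$. Since $\varepsilon+d/n\le c$, we have $\xi_1\le1-(1-c)\hat q\le\xi$. Jensen's inequality and the preceding display give $\mathbb E(p_1/\xi_1)^d\le1$. As $v\le p_1/(1-\varepsilon)$ and $d\varepsilon\le1/8$, we get $\mathbb E(v/\xi)^d\le8/7$.

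For $q\ge\varepsilon$, the inequality $y_+^2\le4e^{y-2}$ gives $\mathbb EZ^2\le4\varepsilon^2e^{-1-L}$. By Cauchy–Schwarz,
$$\mathbb E[Z(v/\xi)^{d/2}]\le1.3\,\varepsilon e^{-L/2}\le\varepsilon/2.$$
The convexity argument covers $q<\varepsilon$. Smaller exponents only decrease the left side.

(3) By the quantile transform, we may assume $\hat q\le U(q)$ for all rays, where $U$ is the empirical CDF of $n$ uniform variables. By Fact 1,
$$\mathbb P\Big(\sup_{q\ge\varepsilon}Z/w>y\Big)\le e^{-2n(c+\varepsilon(y-1))^2}\le e^{1-L-y}\qquad(y\ge0).$$
So this supremum has mean at most $e^{1-L}$. Rays with $q=0$ have $Z=0$. For the remaining rays,
$$\sup_{0<q\le\varepsilon}Z/w\le\sum_{l\ge0}\frac{2^{l+1}}\varepsilon\big(U(2^{-l}\varepsilon)-c\big)_+ .$$
For $q\le\varepsilon$ and a count $s>nc$, the likelihood ratio of $\mathrm{Bin}(n,q)$ to $\mathrm{Bin}(n,\varepsilon)$ at $s$ is at most
$$(q/\varepsilon)^se^{n(\varepsilon-q)}\le(q/\varepsilon)^{s-n\varepsilon}\le(q/\varepsilon)^2.$$
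Lemma B.1 gives $\mathbb E(U(\varepsilon)-c)_+\le\varepsilon e^{-L}$. The sum therefore has mean at most $4e^{-L}$, and $e+4<7$. ∎

## C. Proofs of Results in Section 3

### C.1 Proof of Theorem 3.1

By reflection it suffices to treat $\overline F$. We may assume $\gamma=e^{-L}<1/7$. Lemma B.1 gives
$$M=\lfloor1/\gamma\rfloor-2\ge\frac{4}{7\gamma}.$$
Lemma 3.3(ii), with $m=0$ and $\eta=1/e$, bounds the failure probability by $\gamma+3.17/M\le7\gamma$.

For the second bound we may assume $L$ is large. Let $z=\sqrt{2L}$, and let $Y$ be as in Lemma B.1. Fact 2(2) and Mills' inequality give
$$\mathbb P(Y>y)\le5.7\,\mathbb P\big(\mathcal N\ge z+(y-1)/z\big)\le9e^{-L-y}/\sqrt L\qquad(y\ge0).$$
Integrating, $\mathbb EY_+\le\gamma$ and $\mathbb E[Y_+e^{Y/2}]\le4\gamma$, now with $\gamma=9e^{-L}/\sqrt L$. As in Lemma B.1, (A) and (B) hold with this $\gamma$, $\sigma=4\gamma$ and $\lambda=L$. Apply Lemma 3.3(ii) with $m=0$ and $\eta=e^{-2}$. ∎

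### C.2 Proof of Corollary 3.2

(1) For a CE, apply Theorem 3.1 to $u\circ\Phi$.

Let $t$ be the left $y$-quantile of $H$. Failure of the lower bound implies $\underline F(\Phi>t)>F(\Phi>t)$. Failure of the upper bound is the increasing union, as $x\uparrow t$, of the events $\overline F(\Phi\le x)\ge y$. Each has probability at most $7e^{-L}$, because $F(\Phi\le x)<y$.

(2) It suffices to treat a DRM with $\Phi\ge0$. Write $S(x)=F(\Phi>x)$. If $g$ is Lipschitz, let $u(t)=\int_0^tg'(S(x))\,dx$, where $g'$ is a bounded nonnegative supergradient. Concavity gives
$$\mathrm T(\underline H)-\mathrm T(H)\le\underline Hu-Hu,$$
so Theorem 3.1 applies.

For general $g$, use $\min\{g(y),ly\}\uparrow g(y)$ as $l\to\infty$. A strict failure for $g$ is a failure for all large $l$, so Fatou's lemma finishes the proof.

(3) Assume $\Phi\ge0$ and $\gamma=e^{-L}<1/25$. Use the parameters of Lemma B.1, so that $M\ge\max\{23,\,0.88/\gamma\}$. Put
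$$m=\lfloor M/2\rfloor,\qquad \pi=\gamma+\frac{3.17}{M-m}.$$
For increasing $f$, Lemma 3.3(ii) gives $\mathbb P(\overline Ff<G^mf)\le\pi$. Lemma 3.3(i), at the smallest of the first $m$ increments, gives $\mathbb E(Ff-\overline Ff)_+\le2(G^mf-Ff)/m$. Together these yield
$$\mathbb E(G^mf-\overline Ff)_+\le(\pi+2/m)(G^mf-Ff).\tag{5}$$

Let $S_m$ and $\overline S$ be the survival functions of $\Phi$ under $G^m$ and $\overline F$. Let $t=\inf\{x\ge0:S_m(x)\le\alpha\}$, so that $G^m(\Phi\ge t)\ge\alpha$. Except with probability $\pi$, we have $\overline S\ge\alpha$ on $[0,t)$. On that event,
$$\alpha\big(\mathrm T(\overline H)-\mathrm T(H)\big)\ge\int_t^\infty(S_m-S)\,dx-\int_t^\infty(S_m-\overline S)_+\,dx .$$
By (5) and Markov's inequality, the right side is negative with probability at most $\pi+2/m$. Finally, $2\pi+2/m\le2\gamma+17/M\le25\gamma$. ∎

## D. Proofs of Results in Section 4

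The next lemma is a version of a standard inequality for increasing events (see Grimmett, 1999, Chapter 2).

**Lemma D.1.** Let $\mu=\bigotimes\mu_j$ and $\mu'=\bigotimes\mathrm P_\kappa\mu_j$. For every increasing set $A$,
$$\mu'(A)\ge\mu(A)^{e^{-\kappa}},\qquad\mu'(A^c)\le\mu(A^c)^{e^\kappa}.$$

*Proof.* Since $x\log(1/x)\le1$, we have $p^{e^{-\kappa}}\le p+\kappa$ and $q^{e^\kappa}\ge q-\kappa$. This is the case $k=1$.

For the induction step, let $\theta=e^{-\kappa}$. Let $h(z)$ be the measure, under $\bigotimes_{j>1}\mu_j$, of the section of $A$ at first coordinate $z$. By the induction hypothesis, the case $k=1$ and Minkowski's inequality,
$$\mu'(A)\ge\mu_1'(h^\theta)\ge\int_0^\infty\mu_1(h^\theta>u)^\theta\,du\ge\|h^\theta\|_{L^{1/\theta}(\mu_1)}=\mu(A)^\theta .$$
For $A^c$, take $\theta=e^\kappa$. Every inequality reverses, including Minkowski's, since now $1/\theta<1$. ∎

### D.1 Proof of Theorem 4.1

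The factor $k$ is the union bound. For the other factor, we may assume $L\ge9$ and, by reflection, treat only $\overline H$. Let $\nu$ be defined like $\overline F$, with $L-1$ in place of $L$. Set
$$\kappa=\frac1{6\sqrt{n_{\max}L}},\qquad\lambda=\max\Big\{1,\frac{\sqrt{n_{\min}L}}{10}\Big\},\qquad r=L+\log\frac1\kappa .$$
Then $1/(60\rho)\le\lambda\kappa\le1$. Each radius of $\overline F$ exceeds the corresponding radius of $\nu$ by at least $2\kappa$.

By Lemma B.2, all of Lemma 3.3 applies to $\nu$, with this $\lambda$ and $M=\lfloor e^{L-1}/14\rfloor$. Lemma B.2(1) also holds with exponent $\lambda$. Extend it to nonnegative monotone functions by Jensen's inequality, as in (1), and apply it one coordinate at a time. For nonempty increasing $A$, this gives
$$\mathbb E\big(F(A)/\nu(A)\big)^\lambda\le1,\qquad\mathbb E\,\nu(A^c)^\lambda\le F(A^c)^\lambda.\tag{6}$$

**A grid of levels.** Let $u(t)=e^{\kappa|t|}\log2$. Define $\zeta(t)=e^{-u(t)}$ for $t\le0$ and $\zeta(t)=1-e^{-u(t)}$ for $t\ge0$.

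For $i\in\mathbb Z$, let $A_i$ be the intersection of the sets $\{\Phi>x\}$ of $F$-measure at least $\zeta(i)$. These sets grow with $i$, and $F(A_i)\ge\zeta(i)$. Call $i$ *active* if $F(A_i)<\zeta(i+1)$. It suffices to bound the probability that
$$\nu(A_i)\ge\zeta(i-1)\tag{7}$$
fails for some active $i$.

Indeed, suppose $\zeta(i)\le F(\Phi>x)<\zeta(i+1)$. Then $i$ is active and $A_i\subseteq\{\Phi>x\}$. Two applications of Lemma D.1 turn (7) into $\overline F(\Phi>x)\ge\zeta(i+1)$. Levels with $F(\Phi>x)=0$ need no argument. The intersection of the level sets with $F(\Phi>x)=1$ has $\nu$-measure one almost surely, by (6).

**Extreme levels.** Call $i$ *central* if $\lambda\kappa u(i)\le2r$. Central indices satisfy $\kappa|i|\le\log(3r/\kappa)\le2r$, so there are at most $5r/\kappa$ of them.

For $i\ne0$, Markov's inequality and (6) show that (7) fails with probability at most $e^{-\lambda\kappa u(i)/2}$. Here we use the first inequality of (6) for $i<0$ and the second for $i>0$. Over noncentral indices, $\lambda\kappa u(i)/2$ exceeds $r$ and grows by at least $\kappa$ per step. These indices contribute at most $4e^{-r}/\kappa=4e^{-L}$.

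**Central levels.** If $\lambda<10r$, apply Theorem 3.1 to each central index. The total is at most $C(r/\kappa)e^{-L}\le Cr^2e^{-L}/(\lambda\kappa)$, as required.

Otherwise, split the central indices into consecutive blocks of length $\beta=\lfloor\lambda/(10r)\rfloor$, the last possibly shorter. There are at most $Cr^2/(\lambda\kappa)$ blocks.

Fix a block and extend it by one unit at each end. The resulting interval has length at most $2\beta$. On it, $\log\zeta'$ is Lipschitz with constant $\sup\kappa|1-u|\le3r/\lambda$. Since $e^{0.6}<2$, all gaps $\zeta(i+1)-\zeta(i)$ within the interval lie in $[s,2s]$ for some $s>0$. Thus, for active $i'\le i$ in the block,
$$F(A_i)-F(A_{i'})\le2\beta s.\tag{8}$$

Put $z(A)=G^M(A)-F(A)+s/2$. Group the active indices of the block by the value of $z(A_i)$. Use one group for values at least $4\beta s$, and dyadic ranges for values between $s/2$ and $4\beta s$. Since $\beta\le1/\kappa$, there are at most $Cr$ groups.

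Let $A$ be the smallest set of a group. Every $A_i$ in that group satisfies $z(A_i)\ge z(A)/2$. For the dyadic groups this is immediate. For the first group it follows from $z(A_i)\ge z(A)-2\beta s$, a consequence of (8).

Choose $l$ with $G^l(A)-G^{l-1}(A)\le z(A)/M$. Apply Lemma 3.3(i) and (iii) at index $l$, with $f_0=\mathbb 1_A$, $f=\mathbb 1_{A_i}$ and $\eta=e^{-r/\lambda}\ge1/2$. One variable $D$ serves the whole group, and
$$\mathbb P(D>z(A)/4)\le8/M.$$
For each $i$, the lower bound on $W$ fails with probability at most $e^{-r}$. Outside these events,
$$\begin{aligned}
\nu(A_i)&\ge(1-\eta)F(A)+\eta\,G^M(A_i)-z(A)/4\\
&\ge F(A_i)-2\beta s(1-\eta)-s/2+\eta z(A_i)-z(A)/4\\
&\ge\zeta(i)-s/5-s/2\ \ge\ \zeta(i-1).
\end{aligned}$$

Summing over groups and central indices, the failure probability is at most
$$4e^{-L}+\frac{Cr^3}{\lambda\kappa M}+\frac{5r}\kappa e^{-r}\le C\rho\,r^3e^{-L}.$$
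Since $r\le C(L+\log n_{\max})$, the theorem follows. ∎

### D.2 Proof of Theorem 4.2

Take $[a,b]=[0,1]$, $n=n_{\min}$ and $c=\sqrt{L/(2n)}$. Let one input $Y$ be uniform, with $n_{\max}$ samples and hence radius $c/\rho$. Let the other inputs $X_1,\dots,X_{k-1}$ be fair coins, with $n$ samples each. Define
$$J=\max\{1,\lceil mY\rceil\},\qquad\Phi_0=2(J-1)+\mathbb 1\{X_J=1\}.$$
Then $\Phi_0$ is increasing, and it is uniform on $\{0,\dots,2m-1\}$.

**Dominance fails.** By Fact 1, with probability at least $1-e^{-L}$ the shifted survival function of $Y$ exceeds the true one by at most $2c/\rho$ everywhere. Let $\hat p_i$ be the empirical mean of $X_i$. On this event, for $i\le m$,
$$\overline F(\Phi_0>2i-2)-F(\Phi_0>2i-2)\le\frac{\hat p_i+c-1/2}m+\frac{2c}\rho .$$
Since $2m/\rho\le1/L$, this is negative whenever $1/2-\hat p_i>c(1+1/L)$.

The interval $(c(1+1/L),\,c(1+3/L)]$ lies in $(0,1/2)$. It contains at least $\sqrt{n/(2L)}$ possible values $t$ of $1/2-\hat p_i$. By Stirling's lower bound for binomial coefficients, each has probability at least
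$$(2n)^{-1/2}e^{-n\,\mathrm{kl}(1/2-t,\,1/2)}\ge(2n)^{-1/2}e^{-2nt^2-4nt^4}\ge(2n)^{-1/2}e^{-L-11}.$$
Here $\mathrm{kl}$ is the binary relative entropy, and the last step uses $n\ge L^2$ and $L\ge8$.

By independence, with at least the probability stated in the theorem, $\overline F(\Phi_0>x)<F(\Phi_0>x)$ for some $x\in\{0,\dots,2m-2\}$.

**One SRM detects every such failure.** Let $\alpha_x=1-(x+1)/(2m)$ for $-1\le x\le2m-1$. The numbers $\overline F(\Phi_0>x)$ depend only on finitely many counts. Every positive value of $\alpha_x-\overline F(\Phi_0>x)$ is therefore at least some deterministic $d>0$.

Choose $R>2m/d$. Let $g$ be piecewise linear, with $g(0)=0$ and slope $R^x$ on $(\alpha_x,\alpha_{x-1})$ for $0\le x\le2m-1$. It is concave, so $g/g(1)$ defines an SRM $\mathrm T$. Take
$$\Phi=\sum_{x=0}^{2m-2}R^{-x}\,\mathbb 1\{\Phi_0>x\}.$$
Then
$$g(1)\big(\mathrm T(\overline H)-\mathrm T(H)\big)=\sum_{x=0}^{2m-2}R^{-x}\big[g(\overline F(\Phi_0>x))-g(\alpha_x)\big].$$
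By concavity, each term is at most $1$, and a term at which dominance fails is at most $-Rd$. The sum is then negative. ∎

## E. Proof of Proposition 5.1

We may assume $e^{-L}<1/30$. For one input, let $c=\sqrt{L/n}$, $\varepsilon=c/(2L)$ and $G=\mathrm Q_\varepsilon F$. Define $p,q,v,\xi,w,Z$ from $F$, $G$ and $\nu=\mathrm Q_c\hat F$ as before. The ratio $p/v$ is nondecreasing in $p$. If $c\ge1$ then $Z=0$, so assume $c<1$.

Suppose first that $\sqrt p+\varepsilon\le1$. Since $\sqrt\xi\ge c$, we have $Z=0$ unless $\sqrt v>c$. In that case,
$$w=2\varepsilon\sqrt v-\varepsilon^2\ge2\varepsilon\sqrt v\,\Big(1-\frac1{4L}\Big).$$
Let $Y=(\sqrt v-\sqrt\xi)/\varepsilon$. Fact 2(3) gives
$$\mathbb P(Y>y)\le e^{-n(c+\varepsilon(y-1))^2}\le e^{1-L-y}\qquad(y\ge0).$$
Moreover, $Z\le2\varepsilon\sqrt v\,Y_+$, and $(v/\xi)^{L/2}\le e^{Y/2}$ on the event $Z>0$. Integrating the tail bound gives (A) and (B) with
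$$\gamma=3e^{-L},\qquad\sigma=4\gamma,\qquad\lambda=L/2.$$

If $\sqrt p+\varepsilon\ge1$, then $v=1$, $w=q$ and $Z=(1-(\sqrt{1-\hat q}+c)^2)_+$. This is convex in $\hat q$ and vanishes at zero. The convexity argument extends (A) and (B) from $q=1-(1-\varepsilon)^2$ to all smaller $q$.

Since $\gamma<1/10$, we have $M\ge1/\gamma-5\ge1/(2\gamma)$. Lemma 3.3(ii), with $m=0$ and $\eta=e^{-2}$, bounds the failure probability by $e^{-L}+4.63/M\le30e^{-L}$. ∎
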